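# A precision limit for counting memories with one neuron

Claude

*Autonomous unpublished manuscript*

A neuron can report how often a stimulus has occurred by summing plastic synapses from a layer of binary encoding neurons. The most compact known circuit of this kind, the "1-2-3-many" sketch, needs output precision that is exponential in the largest count. Here, we ask whether that cost can be avoided. We consider arbitrary streams of N distinct stimuli from a large universe, a small error probability δ, and a read-out that applies thresholds with resolution σ. With O(N log(1/δ)) encoding neurons, we prove that only O(log(1/σ)) counts can be distinguished if plasticity receives no feedback from the output. This holds for every binary encoding and every local rule, even if a teacher tells each synapse the true count. We extend the bound to all circuits with at most a constant fraction of N/δ neurons, and show that multiplicative depression nearly attains it. Finally, we construct a circuit that broadcasts its own error and, using sparse random codes, distinguishes Ω(1/σ) counts with the same O(N log(1/δ)) neurons.

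---

"That's the second time I've heard that." "That's the twelfth time." The first judgment is easy, and the second is hard. Why should it be difficult for a memory circuit to count past a few?

Dasgupta, Hattori and Navlakha [1] proposed two circuits for counting stimulus occurrences. In both, a stimulus activates a few encoding neurons, their synapses are modified, and one decoder neuron sums the active synapses. The first circuit adds a constant to each active weight. It counts to $f$ with $O(\log f)$ bits per weight, but its guarantee requires a number of neurons that grows with the length of the stream. The second, the 1-2-3-many sketch, multiplies each active weight by a constant below one. It needs only $O(N\log(1/\delta))$ neurons, but uses $O(f)$ bits per weight. The second circuit resembles a novelty detector in the fruit fly [2, 3], whose response falls by a factor of about 0.44 per exposure and separates four count categories [1].

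Four categories may be all that an animal needs [1]. This leaves open whether the circuit could have done better. A different code, a mixture of synapse types, or hidden synaptic states might combine the size of the second circuit with the precision of the first.

Here, we show that none of these changes can do so, as long as the code is binary, the read-out thresholds one linear sum, and the synapses receive no feedback about that sum. We then show that one feedback signal and a three-state synaptic tag are enough to obtain both advantages.

## Results

We begin by defining a class of circuits that includes both sketches of ref. [1]. We then bound how high these circuits can count and show that the bound is nearly attained. Finally, we present a circuit outside the class that counts exponentially higher. All proofs are in Supplementary Notes 1–4.

### The counting problem for one decoder neuron

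**Stimulus encoding.** Stimuli belong to a finite universe $\mathcal U$. An encoder assigns each stimulus $x$ a code $z(x)\in\{0,1\}^m$, with active set $S_x$. Codes may be sparse or dense, random or designed. All randomness in the circuit, including the encoder and any synaptic noise, is collected in a seed $\omega$ that is independent of the stream.

**Frequency decoding.** Given real weights $w_j$, the response to a query $x$ is

$$R(x)=\sum_{j=1}^m w_jz_j(x).$$

A circuit *counts to $f$ with resolution $\sigma$ and error $\delta$* if there are fixed closed intervals $I_0,\dots,I_f$ with two properties:

- They lie within a range of length 1, and any two are at least $\sigma$ apart.
- For every stream with at most $N$ distinct stimuli, and every query $x$ that has occurred $c\ge0$ times, $R(x)\in I_{\min(c,f)}$ with probability at least $1-\delta$.

Thresholds placed between the intervals then tolerate read-out noise below $\sigma/2$. The interval $I_f$ is the category "many", and 1-2-3-many is the case $f=3$.

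**Synapse weight updating.** Let $x_1,x_2,\dots$ be the stream observed so far.

- A rule is *presynaptic* if each $w_j$ is a function of $\omega$ and the activity history $z_j(x_1),z_j(x_2),\dots$
- A rule is *open-loop* if $w_j$ may also depend on which presentations were repeats of which. In particular, a teacher may announce the true count at every step.

The function is arbitrary and may differ between synapses. Thus, both classes allow hidden states, stochastic updates, decay and recovery. Both rules of ref. [1] are presynaptic.

### Open-loop circuits have logarithmically many count categories

Even a novelty detector needs on the order of $N\ln(1/\delta)$ bits [4]. We measure the size of a circuit against this baseline by

$$A=\max\Big\{e,\ \frac{m}{N\ln(1/\delta)}\Big\}.$$

The 1-2-3-many sketch has $A=O(1)$.

**Theorem 1.** *There are absolute constants $c_0,C>0$ for which the following holds. Let $N\ge2$, $\delta\le c_0$, $m\le c_0N/\delta$ and $|\mathcal U|\ge N^2/\delta$. Put $K=C\sqrt{A\ln A}$. Suppose an open-loop circuit counts to $f$ with resolution $\sigma$ and error $\delta$.*

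*(a) Then $f\le K\ln(2/\sigma)$.*

*(b) If the rule is presynaptic and the intervals decrease from $I_0$ to $I_f$, then for every $c\le f$,*
$$\max I_c-\max I_f\le e^{-c/K}.$$

Part (a) says that each additional $K$ categories cost a constant factor in resolution. Part (b) concerns the shape of repetition suppression. Whatever the presynaptic rule, the response must fall to the level of "many" at least exponentially fast.

The intuition is that a synapse shared by two stimuli cannot hold the right weight for both. Their remaining synapses are unaware of the conflict, so they do not compensate. At least one response is displaced, by an amount proportional to the distance between the two categories. The proof shows that no code can make this displacement too small. Hence two narrow categories must be close together, and only $O(K)$ categories fit at each scale.

Theorem 1 also bounds synaptic precision. Suppose that at most $k$ neurons are active per stimulus, and that weights are integers of magnitude at most $2^b$, up to a common scale. Responses are then integers in a range of length $k2^{b+1}$. Any threshold read-out therefore has resolution at least $1/(k2^{b+1})$, and part (a) gives

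$$b\ \ge\ f/K-\log_2k-2. \tag{1}$$

Thus, up to the additive term, the $O(f)$ bits of the 1-2-3-many sketch are necessary for any open-loop circuit of its size.

### Multiplicative depression nearly attains the limit

By *random codes* we mean that the sets $S_x$ are independent, uniformly random $k$-subsets of the $m$ neurons. The Gaussian winner-take-all hash of ref. [1] produces such codes for orthogonal stimuli.

**Theorem 2.** *Presynaptic circuits with resolution $\sigma$ and error $\delta$ achieve the following.*

*(a) If $\delta\le1/e$, $A\ge1024$ and $\sigma\le1/A$, then multiplicative depression with random codes counts to $f\ge\frac1{64}\sqrt A\,\ln(1/\sigma)$.*

*(b) Let $q$ be a sufficiently large prime, $N=2$, $m=q^2$, $\delta=2/q^3$ and $\sigma\le1/A$. Then multiplicative depression with a designed code counts to $f\ge\frac1{48}\sqrt{A\ln A}\,\ln(1/\sigma)$.*

*(c) If $m\ge N/\delta$, an additive rule with one active neuron per stimulus counts to $f=\lfloor1/\sigma\rfloor$.*

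Under the conditions of part (a), the rule of ref. [1], with suitable sparsity and depression rate, is within a factor $O(\sqrt{\ln A})$ of the limit. For bounded $A$ it is within a constant factor. Part (b) shows that the factor $\sqrt{\ln A}$ cannot be deleted from Theorem 1.

Part (c) shows that the condition $m\le c_0N/\delta$ is needed. Beyond $N/\delta$ neurons, a stimulus can be given a private synapse, and the range of counts jumps from logarithmic to linear in $1/\sigma$.

### Deriving a "lock-and-correct" sketch

Theorem 1 shows that telling synapses the right answer does not remove the limit. We instead tell them how far the response is from its next target. Two mechanisms use this signal: shared synapses stop changing, and the remaining synapses make up the difference.

Set $\sigma=1/(8f)$. For $0\le c\le f$, define targets and tolerances

$$T_c=\tfrac34+\tfrac3{16}2^{-c}-3\sigma c,\qquad \rho_c=\tfrac1{16}2^{-c}+\sigma,$$

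and let $I_c=[T_c-\rho_c,\,T_c+\rho_c]\cap[0,1]$. The response is the average of the $k$ active weights. Each synapse starts with weight 1 and carries a tag, which is *fresh*, *open* or *locked*. Initially all tags are fresh. A presentation has three steps.

1. **Broadcast.** Given response $R$, let $I_{\hat c}$ be the nearest interval. The decoder announces whether the stimulus is novel ($\hat c=0$). It also sends the error $E=R-T_{\hat c+1}$, or $E=0$ if $\hat c=f$.
2. **Lock.** If the stimulus is announced as novel, each active synapse advances its tag by one stage: fresh becomes open, and open becomes locked.
3. **Correct.** Each active synapse that is now open lowers its weight by $E$, with weights clipped to $[0,1]$.

**Theorem 3.** *Let $f\ge1$ and $0<\delta<1$. Use random codes with $k=8\lceil2\ln(2/\delta)\rceil$ and $m\ge60Nk$. The lock-and-correct sketch counts to $f$ with resolution $1/(8f)$ and error $\delta$. This remains true if every broadcast value of $E$ is perturbed arbitrarily by up to $\sigma/2$.*

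In particular, $E$ can be rounded to a multiple of $2^{-\lceil\log_2(8f)\rceil}$. Each synapse then stores $\log_2f+O(1)$ bits, including its tag. The number of neurons depends on neither $f$ nor the length of the stream.

| Circuit with $m=O(N\log(1/\delta))$ | Categories at resolution $\sigma$ | Bits per weight to count to $f$ |
|---|---|---|
| 1-2-3-many sketch [1] | $\Theta(\log(1/\sigma))$ | $O(f)$ |
| Any open-loop circuit covered by Theorem 1 | $O(\log(1/\sigma))$ | at least $\Omega(f)-\log_2k-2$ |
| Lock-and-correct sketch, random codes | $\Omega(1/\sigma)$ | $\log_2f+O(1)$ |

**Nearly orthogonal stimuli.** The new sketch also works under the separation assumption of ref. [1]. Here we use $k=O(\log(N/\delta))$ and obtain a guarantee for all queries at once.

**Theorem 4.** *There is an absolute integer constant $C_1$ for which the following holds. Take $N\ge C_1$ unit vectors with pairwise inner products at most $1/\ln N$. Let $k\ge C_1\ln(N/\delta)$ be a multiple of 8, and let $m=C_1Nk$. Let $S_x$ index the $k$ largest entries of $Mx$, where $M$ has $m$ rows and independent standard normal entries. With probability at least $1-\delta$, the lock-and-correct sketch answers correctly for all $N$ stimuli, at all times, on every stream drawn from them.*

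## Discussion

### Summary

In the circuits covered by Theorem 1, a short counting range at limited resolution is a consequence of sharing synapses without feedback. A better code or a more elaborate local rule cannot remove it. Feedback of the decoder's error increases the range exponentially.

### Experimental questions and testable predictions

First, how does the range of counts vary with resolution? With the measured factor of 0.44, successive responses differ by 0.56, 0.25, 0.11 and 0.05 of the novel response. A resolution of one part in ten separates four categories, whereas counting to ten would require about one part in 3000. Theorem 1 says that this exponential growth is general. Its constants are large, however, and it does not derive the number four.

Second, do any counting neurons hear their own output? Depression at one mushroom body synapse does not require postsynaptic spikes [5], but connections from output neurons to dopamine neurons could carry an error signal [6]. We do not claim that the fly uses our rule. A circuit that did would show an early exponential drop followed by a linear decline. Artificially raising its output, within a category, would increase the depression caused by that exposure. Synapses recruited by two different novel stimuli would stop changing.

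### Comparison to prior models

Ref. [1] gave sufficient conditions for two particular rules. To our knowledge, Theorem 1 is the first lower bound on the precision of such a counter that covers all binary encoders and all open-loop rules. It does not follow from bounds on total memory [4, 7], since the lock-and-correct sketch stores only $O(\log f)$ bits per synapse. Spiking implementations of the count-min sketch [8, 9] compute a minimum with additional circuitry, and so fall outside our model.

Optimal local rules have been derived for random patterns with specified statistics [10, 11], and limits of local learning have been studied in deep networks [12]. Our bound also optimizes over the code. Garg, Kleinberg and Peng [13] bound the dimension needed to store and read features linearly, with a guarantee for every sparse input. In our setting, storage may be nonlinear and queries may fail. Like theirs, our proof builds on Alon's rank method [14]. We apply that method to a matrix indexed by sets of stimuli, together with a second sample in the manner of Vapnik and Chervonenkis [15].

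The lock-and-correct sketch combines familiar ingredients: the delta rule [16], metaplastic states [17], marking hash cells that suffer a collision [18], and adjusting a private cell to fix a combined read-out [19]. The new result is that they achieve, with one update per presentation, a precision that open-loop circuits of the same size cannot.

### Generality to other read-outs

Theorem 1 concerns thresholds on one sum. A decoder that extracts digits could pack $k$ counters into that sum and take their minimum, using $O(k\log f)$ bits. Several decoder neurons could each read one bit of a hidden synaptic counter by majority vote. Neither design is covered, and neither are graded presynaptic activities. Our upper bounds concern exact repeats of a stimulus. For large $N$, the factor $\sqrt{\ln A}$ between Theorems 1 and 2(a) remains open.

## Supplementary Note 1: Isolating random points

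The first lemma says that a low-dimensional space rarely contains a function that is large on $n$ random points and small almost everywhere. The function may be arbitrarily large on the exceptional set.

**Lemma 1.** *Let $V$ be a vector space of real functions, of dimension at most $d$, on a finite probability space with measure $\nu$. Let $n,s\ge1$ and $D\ge2$ be integers, and let $\varepsilon\le D^{-2s}$. Draw $y_1,\dots,y_n$ independently from $\nu$. The probability that some $u\in V$ satisfies*

$$\nu(|u|>1)\le\varepsilon\quad\text{and}\quad |u(y_i)|\ge D\ \text{ for all } i$$

*is at most*

$$\left[e^4\left(\frac{e\,(1+d/(sn))}{D^2}\right)^{s}\right]^n .$$

*Proof.* Call this probability $p$. Put $L=nD^{2s}$ and draw $L$ further independent points, giving a sequence $y_1,\dots,y_{n+L}$. Call an $n$-set $P$ of positions *isolated* if some $u_P\in V$ has $|u_P(y_i)|\ge D$ for $i\in P$ and $|u_P(y_i)|\le1$ for $i\notin P$. Let $\mathcal P$ be the family of isolated sets.

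When the event in the lemma occurs, choose a witness $u$ from the first $n$ points alone. Since $\varepsilon\le1/4$, it satisfies $|u|\le1$ at all further points with probability at least $(1-\varepsilon)^L\ge e^{-2\varepsilon L}\ge e^{-2n}$. All $n$-sets of positions are equally likely to be isolated, so

$$p\,e^{-2n}\le\frac{\mathbb E|\mathcal P|}{\binom{n+L}{n}}\le\frac{\mathbb E|\mathcal P|}{D^{2sn}}. \tag{2}$$

We now bound $|\mathcal P|$ for a fixed sequence. Define a matrix indexed by $\mathcal P$:

$$F_{PQ}=\frac{\prod_{i\in Q}u_P(y_i)^s}{\prod_{i\in P}u_P(y_i)^s}.$$

Its diagonal entries are 1. The factors with $i\in P\cap Q$ cancel, so $|F_{PQ}|\le D^{-sl}$ when $|Q\setminus P|=l$. Each row therefore satisfies

$$\sum_QF_{PQ}^2\le\sum_{l=0}^n\binom nl\binom Ll D^{-2sl}\le\sum_{l=0}^n\binom nl\frac{n^l}{l!}\le2^ne^n\le e^{2n}.$$

For fixed $Q$, the numerator of $F_{PQ}$ is a homogeneous polynomial of degree $sn$ in the coordinates of $u_P$ in a basis of $V$. The denominator only rescales rows. Hence

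$$\operatorname{rank}F\le\binom{d+sn-1}{sn}\le\big(e(1+d/(sn))\big)^{sn}.$$

Every real square matrix satisfies $(\operatorname{tr}F)^2\le\operatorname{rank}F\cdot\sum_{P,Q}F_{PQ}^2$, by Cauchy–Schwarz applied to its singular values. This gives $|\mathcal P|\le e^{2n}\operatorname{rank}F$. Substituting in Eq. (2) proves the lemma. ∎

## Supplementary Note 2: Proof of Theorem 1

Write $\ell=\ln(1/\delta)$, $h=\lfloor N/2\rfloor$ and $D=\lceil C_0\sqrt{A\ln A}\rceil$, where $C_0$ is a large absolute constant. Take $C=5C_0$, so that $K\ge2D+1$.

**Lemma 2.** *Assume the parameter conditions of Theorem 1, with $c_0$ small enough. Let $y_1,\dots,y_h$ be independent uniform stimuli, independent of $\omega$. Let $\tilde R$ be a random linear combination of the functions $z_1,\dots,z_m$, which may depend on $\omega$ and the $y_i$. Let $x$ be a uniform stimulus independent of all of these. If $g>0$ and $\Pr(|\tilde R(x)-\mu|>g/2)\le2\delta$, then*

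$$\frac1h\sum_{i=1}^h\Pr\big(|\tilde R(y_i)-\mu|\ge Dg/2\big)<\frac12 .$$

*Proof.* Suppose not. The function $u=2(\tilde R-\mu)/g$ lies in $V=\operatorname{span}(1,z_1,\dots,z_m)$, which depends only on $\omega$. Let $\nu$ be uniform on $\mathcal U$.

The fraction of indices $i$ with $|u(y_i)|\ge D$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. By Markov's inequality, $\nu(|u|>1)\le12\delta$ with probability at least $5/6$. So with probability at least $1/6$, some $u\in V$ has $\nu(|u|>1)\le12\delta$ and $|u(y_i)|\ge D$ for $n=\lceil h/4\rceil$ indices.

We bound the same probability from above using Lemma 1, with $\varepsilon=12\delta$ and $d=m+1$. Let $s$ be the largest integer with $D^{2s}\le1/(12\delta)$.

First, $s\ge1$. If $A=e$, then $A\ln A\le ec_0/\delta$. Otherwise $A\le c_0/(\delta\ell)$ and $\ln A\le\ell$, so the same bound holds. Thus $D^2\le4C_0^2A\ln A\le1/(12\delta)$ when $c_0$ is small in terms of $C_0$.

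Next, take $c_0\le1/144$. Maximality of $s$ gives $4s\ln D\ge2(s+1)\ln D>\ell-\ln12\ge\ell/2$. Together with $d\le2AN\ell$ and $n\ge N/12$, this gives

$$d/(sn)\le192\,A\ln D .$$

Since $\ln D\le(1+\ln(2C_0))\ln A$ and $D^2\ge C_0^2A\ln A$, a large enough $C_0$ ensures

$$\frac{e\,(1+d/(sn))}{D^2}\le\frac1{112\,e^4}.$$

Condition on $\omega$ and apply Lemma 1 to each of the at most $2^h\le16^n$ choices of $n$ indices. The total probability is at most $(16/112)^n\le1/7$, a contradiction. ∎

**A family of streams.** Let $\mu_c$ be the midpoint of $I_c$, and let $g_c=|I_c|+\sigma$. The padded intervals $[\mu_c-g_c/2,\ \mu_c+g_c/2]$ have disjoint interiors and total length at most 2.

Fix two categories $a\ne a'$. Form a stream from $2h$ consecutive slots, each holding one stimulus. The stimulus in each of the first $h$ slots is presented $a$ times, and the stimulus in each of the last $h$ slots is presented $a'$ times. A slot with zero presentations contributes nothing to the stream.

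When the $2h$ stimuli are distinct, the pattern of repeats is fixed. Given $\omega$, the final weight of synapse $j$ is then $\phi_j(v)$, where $v\in\{0,1\}^{2h}$ records which slots activate neuron $j$. Extend $\phi_j$ arbitrarily to any vectors that cannot arise.

Fill the slots with independent uniform stimuli $y_1,\dots,y_{2h}$, and put $v_j=(z_j(y_i))_{i\le 2h}$. Write $v_j^{\,i}$ for $v_j$ with coordinate $i$ set to 1, and $v_j^{\,i,i'}$ when both coordinates are set to 1. Define

$$R_i(x)=\sum_jz_j(x)\,\phi_j(v_j^{\,i}).$$

Only synapses with $z_j(x)=1$ contribute to the response to $x$. Hence $R_i(x)$ is the response to $x$ when $x$ replaces $y_i$ in slot $i$, provided the stimuli in the slots are distinct. For an independent uniform $x$, distinctness fails with probability at most $N^2/(2|\mathcal U|)\le\delta$. Therefore

$$\Pr(R_i(x)\notin I_a)\le2\delta\quad(i\le h),\qquad \Pr(R_{i'}(x)\notin I_{a'})\le2\delta\quad(i'>h). \tag{3}$$

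**Proof of (a).** We claim that

$$|\mu_a-\mu_{a'}|<D\max(g_a,g_{a'}). \tag{4}$$

For $i\le h<i'$, define

$$\Gamma_{ii'}(x)=\sum_jz_j(x)\,\phi_j(v_j^{\,i,i'}).$$

This function depends on neither $y_i$ nor $y_{i'}$. Moreover,

$$R_i(y_{i'})=\Gamma_{ii'}(y_{i'}),\qquad R_{i'}(y_i)=\Gamma_{ii'}(y_i).$$

So $R_i(y_{i'})$ and $R_{i'}(y_i)$ have the same distribution.

Put $g=\max(g_a,g_{a'})$ and suppose Eq. (4) fails. Then every real number is at least $Dg/2$ from one of the two midpoints, and so

$$\Pr\big(|R_i(y_{i'})-\mu_a|\ge Dg/2\big)+\Pr\big(|R_{i'}(y_i)-\mu_{a'}|\ge Dg/2\big)\ge1 .$$

Average over all pairs $(i,i')$. By Eq. (3), Lemma 2 applies to each $R_i$ with the stimuli in the last $h$ slots, and to each $R_{i'}$ with those in the first $h$ slots. Both averages are thus below $1/2$. This contradiction proves Eq. (4).

Now order the padded widths as $g_{(0)}\ge\dots\ge g_{(f)}$, and let $G_r=\sum_{l\ge r}g_{(l)}$. By Eq. (4), the padded intervals with $l\ge r$ all lie in a window of length $(2D+1)g_{(r)}$. Hence $G_r\le Kg_{(r)}$, and

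$$G_{r+1}=G_r-g_{(r)}\le(1-1/K)\,G_r .$$

It follows that $\sigma\le G_f\le2e^{-f/K}$, which is (a).

**Proof of (b).** Take $a=c<f$ and $a'=f$. For a presynaptic rule, $\phi_j$ gives the actual weight even when two slots hold the same stimulus. So for $i\le h<i'$, the value $R_i(y_{i'})$ is the actual response to a stimulus that fills both slots. That stimulus occurs at least $f$ times, so $R_i(y_{i'})\in I_f$ with probability at least $1-\delta>1/2$.

Lemma 2 with $g=g_c$ now implies $\mu_c-\max I_f<Dg_c/2$. Put $H_c=\max I_c-\max I_f$. Then $H_c\le(D+1)g_c/2\le Kg_c$. The ordering and separation of the intervals give

$$H_{c+1}\le H_c-g_c\le(1-1/K)H_c .$$

Since $H_0\le1$, part (b) follows. ∎

## Supplementary Note 3: Proof of Theorem 2

Call a neuron of $x$ *shared* if it is active for some other stimulus in the stream, and *private* otherwise. The other stimuli cover at most $Nk$ neurons. For random codes, a union bound over $t$-subsets of $S_x$ gives

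$$\Pr(x\text{ has at least }t\text{ shared neurons})\le\binom kt\Big(\frac{Nk}m\Big)^t\le\Big(\frac{eNk^2}{tm}\Big)^t. \tag{5}$$

Start all weights at 1, multiply active weights by $\lambda=1-\eta$ with $0<\eta\le1/2$, and read the average of the active weights. If $x$ has occurred $c$ times and has at most $\eta k/2$ shared neurons, then

$$(1-\eta/2)\lambda^c\le R(x)\le\lambda^c .$$

Use these ranges as $I_c$ for $c<f$, and put $I_f=[0,\lambda^f]$. The smallest gap is $(\eta/2)\lambda^{f-1}$, and $\ln(1/\lambda)\le2\eta$. So whenever $\sigma\le\eta/2$, resolution $\sigma$ is achieved with some

$$f\ge\frac1{2\eta}\ln\frac{\eta}{2\sigma}. \tag{6}$$

**(a)** Take $t=\lceil\ln(1/\delta)\rceil$, $k=\lfloor\sqrt{mt/N}/e\rfloor$ and $\eta=2t/k$. The probability in Eq. (5) is at most $e^{-t}\le\delta$. Since $\ln(1/\delta)\le t\le2\ln(1/\delta)$,

$$2/\sqrt A\le\eta\le16/\sqrt A\le1/2 .$$

Because $\sigma\le1/A$, we have $\eta/(2\sigma)\ge\sigma^{-1/2}$. Eq. (6) gives the claim.

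**(b)** Identify the neurons with $\mathbb F_q^2$. Give each stimulus the graph of an independent uniform polynomial of degree at most 2, as in the codes of Kautz and Singleton [20]. Then $k=q$. Except with probability $2/q^3$, the query's polynomial differs from those of the other stimuli, of which there are at most two. In that case it has at most four shared neurons.

Take $\eta=8/q$. Here $A=q^2/(2\ln(q^3/2))$, so $\sqrt{A\ln A}\le q$. For large $q$, the condition $\sigma\le1/A$ implies $\eta/(2\sigma)\ge\sigma^{-1/3}$. Eq. (6) gives $f\ge\frac q{48}\ln(1/\sigma)$. These parameters also satisfy $\delta\le c_0$ and $m\le c_0N/\delta$ for large $q$.

**(c)** Use random codes with $k=1$. Let each weight equal $\sigma$ times its number of activations, capped at $\sigma f$, and put $I_c=\{c\sigma\}$. The query's neuron is shared with probability at most $N/m\le\delta$. ∎

## Supplementary Note 4: Proofs of Theorems 3 and 4

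For $c<f$ we have $T_c-T_{c+1}=\frac3{32}2^{-c}+3\sigma$ and $\rho_c+\rho_{c+1}=\frac3{32}2^{-c}+2\sigma$. Consecutive intervals are therefore exactly $\sigma$ apart. Also, $I_0\supseteq[7/8,1]$, and every $T_c-\rho_c$ is at least $3/4-(3f+1)\sigma\ge1/4$.

Call a stimulus *good* if fewer than $k/8$ of its neurons are shared.

**Lemma 3.** *Suppose that $x$ is good, and that every stimulus in the stream whose code meets $S_x$ is good. Whenever $x$ has occurred $c$ times, $R(x)\in I_{\min(c,f)}$. This holds under arbitrary perturbations of $E$ by at most $\sigma/2$.*

*Proof.* Until a good stimulus is first presented, its private synapses keep weight 1. Its response is thus at least $7/8$, and its first presentation is announced as novel. This also proves the case $c=0$.

Let $j\in S_x\cap S_y$ for a stimulus $y\ne x$ in the stream. Once both $x$ and $y$ have been presented, synapse $j$ has been active during two novel announcements, so it is locked. Locking precedes correction. Hence, after the first presentation of $x$, no other stimulus changes any weight in $S_x$.

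After the locking step of that first presentation, the open synapses in $S_x$ are exactly those that were fresh. They have weight 1 and include all private synapses. No synapse in $S_x$ is opened later.

We now use induction on $c<f$. Suppose $R=R(x)\in I_c$ just before the next presentation of $x$. Then $\hat c=c$, so no presentation of $x$ after the first is announced as novel, and the private synapses stay open. The broadcast is $E=R-T_{c+1}+\xi$, with $|\xi|\le\sigma/2$. The definitions give

$$2\sigma\le R-T_{c+1}\le\tfrac5{32}2^{-c}+4\sigma ,$$

so $E>0$. Let $p\ge7/8$ be the fraction of $S_x$ that is open at the correction step. Before clipping, the new response is $R'=R-pE$. Therefore

$$|R'-T_{c+1}|=|(1-p)(R-T_{c+1})-p\xi|\le\tfrac5{256}2^{-c}+\sigma\le\rho_{c+1}.$$

It remains to check that clipping does not occur. Every synapse being corrected has unclipped weight $1-\sum E$, where the sum runs over the presentations of $x$ so far. Each presentation lowered the response by at least $7E/8$. The response began at no more than 1, and $R'\ge1/4$. So $\sum E\le6/7$, no weight is clipped, and $R'\in I_{c+1}$.

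Once $c\ge f$, the decoder sends $E=0$. We interpret this as the absence of a correction signal, so the perturbations apply only to corrections with $\hat c<f$. The response then stays in $I_f$. ∎

If the zero signal were also perturbed, errors could accumulate over an unbounded stream. The noise tolerance in Theorem 3 and Lemma 3 is therefore for the corrections that are actually sent. This includes rounding, which leaves $E=0$ unchanged.

**Proof of Theorem 3.** Put $t=k/8$ and $\pi=\binom kt(Nk/m)^t$. By Eq. (5), $x$ fails to be good with probability at most $\pi\le(8e/60)^t\le e^{-t}$.

Fix a stimulus $y\ne x$ in the stream and a neuron $j$. The event $j\in S_x\cap S_y$ has probability $(k/m)^2$. Given this event and all codes other than $S_y$, the remaining $k-1$ neurons of $y$ form a uniform subset of the other $m-1$ neurons. At most $(N-1)k$ of those are covered by other stimuli in the stream, which is a fraction at most $Nk/m$.

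For $y$ not to be good, at least $t-1$ of its remaining neurons must be covered. This has conditional probability at most

$$\binom{k-1}{t-1}\Big(\frac{Nk}m\Big)^{t-1}=\frac tk\cdot\frac m{Nk}\cdot\pi .$$

Summing over the at most $N$ choices of $y$ and the $m$ choices of $j$ gives at most $t\pi$. The hypothesis of Lemma 3 thus fails with probability at most $(1+t)e^{-t}\le2e^{-t/2}\le\delta$. ∎

**Proof of Theorem 4.** By Lemma 3, it suffices to show that each of the $N$ stimuli shares fewer than $k/8$ neurons with the others.

Put $p=2k/m=2/(C_1N)$, and let $\tau$ be the upper $p$-quantile of the standard normal distribution. For large $C_1$, we have $\tau\ge1$ and $\tau^2\le2\ln(1/p)\le4\ln N$. Let $B_x=\{j:(Mx)_j\ge\tau\}$. Its size is binomial with mean $2k$, so $|B_x|\ge k$ except with probability $e^{-k/4}$. In that case $S_x\subseteq B_x$.

Let $\Psi(r)$ be the probability that two standard normals with correlation $r$ both exceed $\tau$. Plackett's identity [21] states that

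$$\Psi'(r)=\frac{e^{-\tau^2/(1+r)}}{2\pi\sqrt{1-r^2}},$$

where $\pi$ now has its usual meaning. In particular, $\Psi$ is increasing, and $\Psi(0)=p^2$.

Put $\zeta=1/\ln N\le1/2$, so that $\zeta\tau^2\le4$. The standard normal tail bound gives $e^{-\tau^2/2}/\sqrt{2\pi}\le(\tau+1/\tau)p\le2\tau p$. Using $1/(1+r)\ge1-\zeta$ for $0\le r\le\zeta$, we obtain

$$\Psi(\zeta)\le p^2+2\zeta e^{\zeta\tau^2}(2\tau p)^2\le C_2p^2,\qquad C_2=1+32e^4 .$$

The rows of $M$ are independent. So the number of neurons lying in $B_x$ and in some other $B_y$ is binomial, with mean at most $mNC_2p^2=4C_2k/C_1$. For $C_1\ge32e^2C_2$, this mean is at most $k/(8e^2)$, and the number reaches $k/8$ with probability at most $e^{-k/8}$. A union bound over the stimuli gives total failure probability at most $2Ne^{-k/8}\le\delta$. ∎
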